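# The Price of Coupling Sampling and Weights in Noisy Sparse Bregman–Kaczmarz

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive averaged Bregman–Kaczmarz method solves a linear system from freshly corrupted measurements with squared error $O(\gamma^{-2}/k)$, where $\gamma$ is an error-bound constant. Its analysis couples the row weights to the sampling probabilities, and it was left open whether this costs anything. We determine the cost for the sparse objective, Gaussian noise, a fixed batch size, and any fixed matrix of rank at least two without zero entries. We take the worst case over solutions of norm of order one, as their smallest nonzero entry, and with it $\gamma$, tends to zero. Under the coupling, the best constant in front of $1/k$ has order $1/(\gamma\log(1/\gamma))$. Without it, the best constant has order $\gamma^{-2/3}$. This order is attained with data-dependent weights that differ from coupled ones by an arbitrarily small fixed fraction and rectify the noise, as a Brownian ratchet does. The bounds are sharp in the fourth moment among all data-dependent choices of steps, probabilities and weights. They are sharp in mean square among rules whose conditional mean relaxation follows a deterministic schedule up to a factor of three.

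## 1. Introduction

When a linear system is too large to factorize, or its data arrive one measurement at a time, it is natural to work with a few rows per step. The sparse Bregman–Kaczmarz method [6] does this for the problem

$$\hat x=\operatorname*{argmin}_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b,\qquad f(x)=\lambda\|x\|_1+\tfrac12\|x\|^2 .\tag{1}$$

If every query of $b$ carries new zero-mean noise, decreasing steps lead to the exact solution [2]. Tondji, Mahamat and Tondji [1] combine such steps with weighted averages over batches of $\tau$ rows, in a method called AABK. They require the probability $p_i$ and the weight $w_i$ of row $a_i$ to satisfy the *coupling*

$$\frac{p_iw_i}{\|a_i\|^2}=\frac{\alpha}{\|A\|_F^2}\quad\text{for all } i,\tag{2}$$

and they obtain [1, Theorem 2.1 and Corollary 2.4]

$$\mathbb E\|x_k-\hat x\|^2\le(4+o(1))\,\frac{C_{\rm noise}}{\alpha^2\gamma^2\tau k}.\tag{3}$$

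They minimize the noise constant $C_{\rm noise}$ over coupled pairs $(p,w)$, and leave open whether a better pair exists outside the coupling.

For problem (1), the constant $\gamma$ can be tiny even when $A$ is well conditioned, because it degrades with the smallest nonzero entry of $\hat x$. We find the optimal dependence on $\gamma$ in this regime, with and without (2). The two answers have different exponents.

### 1.1. Problem statement

Fix $A\in\mathbb R^{m\times n}$, $\lambda>0$ and $\tau\ge1$. A query of row $i$ returns $b_i+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma_i^2)$ is independent of the past. Let $S_\lambda=\nabla f^*$ be soft shrinkage and $\mathbf e_i$ the $i$-th unit vector.

Start from $y_0=0$ and $x_0=0$. Iteration $k$ draws rows $i_1,\dots,i_\tau$ independently from $p$, receives $\tilde b_1,\dots,\tilde b_\tau$, and sets

$$y_{k+1}=y_k-\frac{\eta_k}{\tau}\sum_{t=1}^\tau w_{i_t}\frac{\langle a_{i_t},x_k\rangle-\tilde b_t}{\|a_{i_t}\|^2}\,\mathbf e_{i_t},\qquad x_{k+1}=S_\lambda(A^\top y_{k+1}).\tag{4}$$

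With $x_k^*=A^\top y_k$, this is the AABK update.

A *rule* chooses $\eta_k\ge0$, $p$ and $w\ge0$ anew at each iteration, before the batch is drawn. It may use the history $\mathcal F_k$, fresh randomness, unlimited computation, and every parameter of the problem except $b$ and $\hat x$. Write $\omega_k=\frac{\eta_k}\tau\sum_tw_{i_t}$ for the relaxation applied in iteration $k$.

- A rule is *coupled* if at every iteration (2) holds for some $\alpha$.
- A rule is *scheduled* if $\bar\omega_k\le\mathbb E[\omega_k\mid\mathcal F_k]\le3\bar\omega_k$ for deterministic numbers $\bar\omega_k$. Its probabilities and weights may still depend on the data.

The possible solutions of (1) are the points of $S_\lambda(\mathcal R(A^\top))$. Let $\mathcal X_\delta$ be the compact set of those with $1/R\le\|\hat x\|\le R$ whose nonzero entries have modulus at least $\delta$. A rule may know $R$ and $\delta$. Its *rate constants* are

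$$M_q=\sup_{\hat x\in\mathcal X_\delta}\ \sup_{k\ge1}\ k\,\big(\mathbb E\|x_k-\hat x\|^q\big)^{2/q},\qquad q\in\{2,4\},\tag{5}$$

so that $M_2\le M_4$. AABK, with its hyperparameters set for the class $\mathcal X_\delta$, is coupled and scheduled.

**Assumption 1.1.** The matrix $A$ has rank at least two and no zero entry, and every $\sigma_i$ is positive. The number $R$ exceeds a threshold depending on $A$ and $\lambda$, given in Lemma 4.1.

Gaussian matrices with $m,n\ge2$ meet the conditions on $A$ almost surely. Constants $c,C>0$ depend only on $A,\lambda,(\sigma_i),\tau,R$ and, in upper bounds, on the pair $(p,w)$ and the tolerance $\theta$ fixed in §2.1. All results are stated under Assumption 1.1, for $\delta$ below a constant of the same kind.

**Remark 1.2 (Scope).** The bound (3) covers more objectives and noise laws than we do. Like (3), our results concern the iterates $x_k$. The lower bounds do not apply to other estimators computed from the same data.

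### 1.2. Related work

*Steps under independent noise.* Marshall and Mickelin [3] derived a step schedule for the Euclidean method. It was extended to Bregman geometry in [2] and to weighted batches in [1]. The constants of order $\gamma^{-2}$ in [1, 2] are the best we know for the iterates (4).

*Weights and sampling.* The coupling comes from the analysis of averaged Kaczmarz methods [4, 5]. It makes the mean step a gradient step for the dual of (1).

*Small entries.* The dependence of the error bound on the smallest nonzero entry appears in [6, 7]. The resulting stagnation of noiseless iterations motivated the kicking device of [8].

*Stochastic approximation.* Flammarion and Bach [9] obtain $O(1/k)$ squared residuals for the time average of dual averaging iterates. Recent last-iterate lower bounds treat prescribed steps [10, 11] and history-dependent scalar steps under heavy-tailed noise [12]. They range over broad function or operator classes and do not involve a choice of sampling and weights.

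*Borrowed ideas.* Turning fluctuations into directed motion by feedback is the principle of the feedback ratchet [13]. We also use Hoffman's bound [14], Le Cam's two-point method [15], and moment estimates under negative drift in the spirit of [16].

*Position of this paper.* The table lists orders of the rate constant.

| | earlier upper bound [1, 2] | optimal order |
|---|---|---|
| coupled rules | $\gamma^{-2}$ | $1/(\gamma\log(1/\gamma))$ |
| rules not bound by (2) | $\gamma^{-2}$ | $\gamma^{-2/3}$ |

The last column refers to $M_4$ in general, and to $M_2$ among scheduled rules.

**Contribution.**

1. We prove a lower bound for coupled rules that allows feedback in steps, probabilities and weights. A deterministic schedule attains it with any fixed coupled pair (Theorem 2.2).
2. We construct an uncoupled rule that beats this bound by a power of $\gamma$, and we prove that its order is optimal (Theorem 2.3).
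3. We show that no fixed pair, coupled or not, achieves this gain (Corollary 2.4).

## 2. Results

Let $D_f^{x^*}(x,\hat x)=f(\hat x)-f(x)-\langle x^*,\hat x-x\rangle$. Let $\gamma$ be the largest number such that

$$\|Ax-A\hat x\|^2\ge\gamma\|A\|_F^2\,D_f^{x^*}(x,\hat x)$$

for all $\hat x\in\mathcal X_\delta$, $x^*\in\mathcal R(A^\top)$ and $x=S_\lambda(x^*)$. This is the best constant that can be used in (3) throughout the class.

**Proposition 2.1.** We have $c\delta\le\gamma\le C\delta$.

### 2.1. The algorithm

Fix a coupled pair $(p,w)$ with $\alpha>0$, for example the noise-aware pair of [1]. Call $\alpha\eta_k/\|A\|_F^2$ the *effective step*. A *plain step* uses $(p,w)$ and the effective step

$$h_k=\Big(\frac1{h_0}+\frac k\Gamma\Big)^{-1}.\tag{6}$$

Here and below, $h_0$ is a small constant and $B$ is a large one. The constant $\mu$ is defined in §3.

To motivate the uncoupled rule, note that noise keeps each row residual fluctuating around zero. Drawing row $i$ therefore moves $y_i$ up on average at some times and down at others. Raising the weight slightly when this direction is useful, and lowering it otherwise, produces a net motion.

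For a closed convex set $Y$, let $\nu_Y(y)$ be the unit vector pointing from the projection of $y$ onto $Y$ towards $y$, with $\nu_Y=0$ on $Y$. Let $Y(x)=\{y:S_\lambda(A^\top y)=x\}$, which is a polyhedron.

**Algorithm 1 (Ratchet weights).** Given $\theta\in(0,1]$, put

$$\kappa=\delta^{2/3},\qquad\Gamma=B/\kappa,\qquad\ell=\mu\delta\Gamma/6,\qquad K_j=2^j\lceil\Gamma/\kappa^2\rceil .\tag{7}$$

Epoch $j\ge0$ consists of the iterations $K_j\le k<K_{j+1}$. Every iteration queries a batch drawn from $p$.

1. For $k<K_0$, take plain steps.
2. At the start of epoch $j$, let $\tilde b^{[j]}$ be the mean of $\tilde b\,\mathbf e_i/p_i$ over all past queries $(i,\tilde b)$. Choose $\bar x_j\in\mathcal X_\delta$ minimizing $\|Ax-\tilde b^{[j]}\|$. Call the epoch *active* if $\operatorname{dist}(y_{K_j},Y(\bar x_j))>\ell$.
3. In an inactive epoch, take plain steps.
4. In an active epoch, compute $\nu=\nu_{Y(\bar x_j)}(y_k)$ and $\chi_i=\langle a_i,x_k-\bar x_j\rangle/\kappa$ at each iteration. Use the weights
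$$w_i\Big(1+\theta\,\nu_i\,\frac{\chi_i}{1+\chi_i^2}\Big).$$
Use the effective step $\kappa^2$ with probability $h_k/\kappa^2$, and $0$ otherwise.

The weights change by factors in $[1-\theta/2,\,1+\theta/2]$ and the conditional mean of the effective step is $h_k$, so this rule is scheduled. It solves auxiliary optimization problems. Its purpose is to identify the limit of iteration (4), and we make no claim about its running time.

### 2.2. Main theorems

**Theorem 2.2 (Coupled rules).**

1. Every coupled rule has $M_4\ge c/(\gamma\log(1/\gamma))$. If the rule is also scheduled, the same bound holds for $M_2$.
2. For any fixed coupled pair, plain steps with $\Gamma=B/(\delta\log(\mathrm e/\delta))$ give $M_4\le C/(\gamma\log(1/\gamma))$.

**Theorem 2.3 (Arbitrary rules).**

1. Every rule has $M_4\ge c\,\gamma^{-2/3}$. If the rule is scheduled, the same bound holds for $M_2$.
2. For any fixed coupled pair and any fixed $\theta\in(0,1]$, Algorithm 1 has $M_4\le C\gamma^{-2/3}$.

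**Interpretation.** The following picture guides the proofs. Entries of size $\delta$ cannot be detected before $k\approx\delta^{-2}$. After that time, the dual iterate must travel a distance of order one through a region where the primal iterate hardly changes. A squared error of $M/k$ permits steps only of size about $M/k$.

Under the coupling, the speed per unit of step size is of order $\delta$. The steps add up to about $M\log M$ before the promised error falls below $\delta$. This forces $\delta M\log M\gtrsim1$.

Without the coupling, the speed can be as large as the fluctuation $\sqrt{M/k}\approx\delta\sqrt M$. The requirement weakens to $\delta M^{3/2}\gtrsim1$.

### 2.3. Coupled versus uncoupled pairs

**Corollary 2.4.** The coupling increases the optimal $M_4$, and the optimal $M_2$ among scheduled rules, by a factor of order $\gamma^{-1/3}/\log(1/\gamma)$. Moreover, Theorem 2.2(1) holds for rules that keep any fixed pair with all $p_iw_i>0$, with constants depending on that pair.

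*Proof.* The first claim follows from the two theorems. For the second, rescale each row, together with its measurements, to have squared norm $p_iw_i$. This preserves the iterates $x_k$, the class $\mathcal X_\delta$ and Assumption 1.1, and it makes the pair coupled. By Proposition 2.1, $\gamma$ keeps its order. ∎

## 3. Basic notions

Fix $\hat x\in\mathcal X_\delta$ and $b=A\hat x$. Write

$$x(y)=S_\lambda(A^\top y),\qquad g(y)=Ax(y)-b,\qquad Y^*=Y(\hat x),\qquad d(y)=\operatorname{dist}(y,Y^*).$$

Then $\|x(y)-\hat x\|\le\|A\|d(y)$. The dual objective

$$\Psi(y)=D_f^{A^\top y}(x(y),\hat x)=\tfrac12\|x(y)\|^2-\langle b,y\rangle+f(\hat x)$$

is convex and nonnegative, and it vanishes on $Y^*$. Its gradient is $g$, which is Lipschitz and monotone. We abbreviate $g_k=g(y_k)$, $\Delta_k=y_k-y_{k+1}$, $X_k=\|x_k-\hat x\|$ and $s\vee t=\max(s,t)$.

Hoffman's theorem [14] provides $H\ge1$, depending only on $A$, with the following property. If $P_1,\dots,P_n$ are closed intervals and $Y=\{y:(A^\top y)_l\in P_l\text{ for all }l\}$ is nonempty, then

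$$\operatorname{dist}(y,Y)\le H\max_l\operatorname{dist}\big((A^\top y)_l,P_l\big).\tag{8}$$

Set $\mu=1/(6H^2)$. The next lemma shows that at accuracy $s$, the restoring force is governed by $s\vee\delta$ rather than $\delta$.

**Lemma 3.1.** There is a constant $R_0\ge1$ such that the following hold.

1. For each $s\in[0,1]$ there is a closed convex set $Y_s\supseteq Y^*$, with $Y_0=Y^*$, whose distance function $d_s$ satisfies $\|x(y)-\hat x\|\le C(s+d_s(y))$ and
$$\langle g(y),\nu_{Y_s}(y)\rangle\ge2s+3\mu\min\{d_s(y),s\vee\delta\}\qquad(y\notin Y_s).$$
2. We have $d(0)\le R_0$. If $d(y)\ge R_0$, then $\langle g(y),\nu_{Y^*}(y)\rangle\ge3\mu d(y)+1+2R\|A\|$.
3. If $\bar x\in\mathcal X_\delta$ and $\|A\bar x-b\|\le\mu\delta$, then $Y(\bar x)$ and $Y^*$ are within Hausdorff distance $\delta$.

*Proof.* (1) Let $L=(2+2\sqrt n\|A\|)/(3\mu)$. One of the $n+1$ disjoint intervals $(L^is,L^{i+1}s]$, $0\le i\le n$, contains no $|\hat x_l|$. Call it $(a,La]$, so that $a=0$ if $s=0$. Every entry with $|\hat x_l|>a$ then has modulus at least $\Lambda'=La\vee\delta$.

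For these entries let $P_l=\{\hat x_l+\lambda\operatorname{sign}\hat x_l\}$. For the others let $P_l=[-\lambda-a,\lambda+a]$. The associated polyhedron $Y'$ contains $Y^*$, and $\|x(y')-\hat x\|\le2\sqrt n\,a$ on $Y'$.

Let $y'$ be the projection of $y\notin Y'$ onto $Y'$, and let $D=\|y-y'\|$. By (8), some coordinate has $u=\operatorname{dist}((A^\top y)_l,P_l)\ge D/H$. In this coordinate, $A^\top y$ and $A^\top y'$ differ by at least $u$, while $x(y)$ and $x(y')$ differ by at least $\min(u,\Lambda')$. Shrinkage is monotone in every coordinate, so

$$\langle g(y)-g(y'),y-y'\rangle=\langle x(y)-x(y'),A^\top(y-y')\rangle\ge u\min(u,\Lambda').\tag{9}$$

Hence $\langle g(y),\nu_{Y'}(y)\rangle\ge6\mu\min(D,\Lambda')-2\sqrt n\|A\|a$. For $D>La$ this is at least $2a+3\mu\min(D,\Lambda')$. Take for $Y_s$ the closed $La$-neighbourhood of $Y'$. Outside it, the two sets have the same vector $\nu$.

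(2) Take $a=0$. Then (8) gives $d(0)\le H(R+\lambda)$. Shrinkage reduces a difference by at most $2\lambda$, so (9) also holds with $u(u-2\lambda)$ on the right. For large $d(y)$ this gives $\langle g,\nu_{Y^*}\rangle\ge6\mu d(y)-2\lambda$, which suffices.

(3) On $Y(\bar x)$ we have $\|g\|\le\mu\delta$, so part 1 with $s=0$ gives $d\le\delta$. Now exchange $\bar x$ and $\hat x$. ∎

## 4. Proofs

### 4.1. Close solutions with distant duals

**Lemma 4.1.** There are $x^0\in S_\lambda(\mathcal R(A^\top))\setminus\{0\}$ and points $v^+\ne v^-$, depending only on $A$ and $\lambda$, with the following property. If $1/R\le\|x^0\|<R$ and $\delta$ is small, there are $\hat x^\pm\in\mathcal X_\delta$ such that:

1. $\hat x^\pm$ agree with $x^0$ on its support, and $\|\hat x^\pm-x^0\|\le C\delta$;
2. $\|x(y)-\hat x^\pm\|<\delta$ implies $\|A^\top y-v^\pm\|\le C\delta$.

*Proof.* The polytope $\{z\in\mathcal R(A^\top):\|z\|_\infty\le\lambda\}$ has dimension at least two. Take a relative interior point of a facet, and let $J$ index its coordinates of modulus $\lambda$. Scale this point by a factor slightly above one. The result $z^0$ has $|z^0_l|>\lambda$ on $J$ and $|z_l^0|<\lambda$ off $J$. Put $x^0=S_\lambda(z^0)$.

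The polytope

$$Z=\{z\in\mathcal R(A^\top):\ z_J=z_J^0,\ |z_l|\le\lambda\text{ for }l\notin J\}$$

has the same positive dimension as the facet. Choose distinct vertices $v^\pm$ of $Z$, and let $I^\pm=\{l\notin J:|v_l^\pm|=\lambda\}$. These sets are nonempty. Define

$$z^\pm=v^\pm+C_1\delta\,(v^\pm-z^0),\qquad\hat x^\pm=S_\lambda(z^\pm),\qquad C_1=\max_{l\notin J}\,(\lambda-|z_l^0|)^{-1}.$$

For small $\delta$, the support of $\hat x^\pm$ is $J\cup I^\pm$, and its entries on $I^\pm$ have modulus in $[\delta,C\delta]$. Thus $\hat x^\pm\in\mathcal X_\delta$ and part 1 holds.

If $\|x(y)-\hat x^\pm\|<\delta$, the signs agree on $J\cup I^\pm$, so $|(A^\top y)_l-z^\pm_l|<\delta$ there. Since $v^\pm$ is a vertex, restriction to these coordinates is injective on $\mathcal R(A^\top)$. Part 2 follows. ∎

Distinguishing whether $x(y)_l$ has the sign of $x_l^0$ gives the first inequality below. The second then follows from (8):

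$$|(A^\top y)_l-z_l^0|\le\Big(1+\frac{2\lambda}{|x_l^0|}\Big)|x(y)_l-x_l^0|\quad(l\in J),\qquad\operatorname{dist}(y,Y(x^0))\le C\|x(y)-x^0\|.\tag{10}$$

*Proof of Proposition 2.1.* Lemma 3.1 gives $\|g\|\ge3\mu\delta d/R_0$. By convexity, $\Psi\le\|g\|d\le C\|g\|^2/\delta$, so $\gamma\ge c\delta$. Conversely, $\|Ax^0-A\hat x^+\|^2\le C\delta^2$, whereas

$$D_f^{z^0}(x^0,\hat x^+)\ge\sum_{l\in I^+}(\lambda-|z_l^0|)\,|\hat x_l^+|\ge c\delta.\qquad∎$$

It therefore suffices to prove the theorems with $\delta$ in place of $\gamma$.

### 4.2. Proof of the lower bounds

Let $M=\mathrm e\vee M_4$, or $M=\mathrm e\vee M_2$ for a scheduled rule. We may assume $M<\infty$. Put $k_0=\lfloor c_0\delta^{-2}\rfloor$, with $c_0$ small, and $K=\lceil10M\delta^{-2}\rceil$.

**Step 1: the dual iterate must move after time $k_0$.** Compare the runs with solutions $\hat x^+$ and $\hat x^-$. By the chain rule, the Kullback–Leibler divergence between their histories up to time $k_0$ is at most

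$$k_0\tau\max_i\frac{\langle a_i,\hat x^+-\hat x^-\rangle^2}{2\sigma_i^2}\le Cc_0 .$$

Choose $c_0\le1$ so that, by Pinsker's inequality, their total variation distance is at most $1/10$.

By Markov's inequality and Lemma 4.1, each run satisfies $\|A^\top y_K-v^\pm\|\le C\delta$ with probability at least $9/10$. Let $D=\|v^+-v^-\|$. Suppose both runs had $\|A^\top(y_K-y_{k_0})\|<D/4$ with probability at least $9/10$. Then the disjoint events $\{\|A^\top y_{k_0}-v^\pm\|<D/2\}$ would each have probability at least $4/5$ in their own run. This contradicts the total variation bound. So for one of the two solutions, which we now fix,

$$\mathbb P(\|y_K-y_{k_0}\|\ge c)\ge1/10.\tag{11}$$

**Step 2: small errors force small steps.** Split $\Delta_k=\Delta_k'+\Delta_k''$ into its residual part and its noise part. Then $\|\Delta_k'\|\le C\omega_kX_k$. Given the history, the rule's choices and the batch, $\Delta_k''$ is a centred Gaussian vector with second moment at most $C\omega_k^2$.

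Fix $l\in J$. Since column $l$ has no zero entry and $\tau$ is fixed, the conditional variance of $(A^\top\Delta_k'')_l$ is at least $c\,\omega_k^2$. Put

$$V_k=\mathbb E\big((A^\top y_k)_l-z_l^0\big)^2,\qquad u_k=(\mathbb E\,\omega_k^2)^{1/2}.$$

By (10), $V_k\le CM/k$. In particular $cu_k^2\le V_{k+1}<\infty$. Expanding the square and using (10) again,

$$V_{k+1}\ge V_k-C\,\mathbb E[\omega_kX_k^2]+cu_k^2 .$$

We also have $\mathbb E[\omega_kX_k^2]\le3u_kM/k$. Under the fourth-moment hypothesis this is Cauchy–Schwarz. For a scheduled rule it follows by conditioning on $\mathcal F_k$, since $\bar\omega_k\le u_k$.

Young's inequality now gives $\frac c2u_k^2\le V_{k+1}-V_k+CM^2/k^2$. Sum this, use $V_k\to0$, and apply Cauchy–Schwarz. For all $N\ge1$,

$$\sum_{k\ge N}u_k^2\le\frac{CM^2}N,\qquad\sum_{N\le k<2N}u_k\le CM,\qquad\sum_{k\ge N}\mathbb E[\omega_kX_k^2]\le\frac{CM^2}N.\tag{12}$$

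**Step 3: arbitrary rules.** The $\Delta_k''$ are martingale differences. Using (11) and summing over dyadic blocks,

$$c\le\mathbb E\|y_K-y_{k_0}\|\le C\sum_{k\ge k_0}u_k\sqrt{M/k}+C\Big(\sum_{k\ge k_0}u_k^2\Big)^{1/2}\le CM^{3/2}\delta .$$

Thus $M\ge c\delta^{-2/3}$, which proves Theorem 2.3(1).

**Step 4: coupled rules.** Under (2),

$$\mathbb E[\Delta_k\mid\mathcal F_k]=\|A\|_F^{-2}\,\mathbb E[\omega_k\mid\mathcal F_k]\,g_k .$$

Let $\bar y$ be the projection of $y_{k_0}$ onto $Y(x^0)$, and put $\Phi(y)=(1+\|y-\bar y\|^2)^{1/2}-1$. By (10), $\mathbb E\Phi(y_{k_0})\le CM\delta^2$.

The gradient $\nabla\Phi(y)$ is a nonnegative multiple of $y-\bar y$ and has norm at most one. Monotonicity of $g$ therefore gives

$$\langle\nabla\Phi(y),g(y)\rangle\ge-\|g(\bar y)\|=-\|Ax^0-b\|\ge-C\delta .$$

Since also $\nabla^2\Phi\preceq I$, the first-order Taylor remainder in step $k$ is at most

$$2\min(\|\Delta_k\|^2,\|\Delta_k\|)\le C\big(\omega_k^2+\omega_kX_k^2+\|\Delta_k''\|^2\big).$$

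To check the last inequality, consider $X_k\le1$ and $X_k>1$ separately. Now $K/k_0\le CM$, so (12) yields

$$\mathbb E\Phi(y_K)\le CM^2\delta^2+C\delta\sum_{k_0\le k<K}u_k\le CM^2\delta^2+C\delta M\log M .$$

On the event in (11), $\Phi(y_K)+\Phi(y_{k_0})\ge c$. Hence $\delta M\log M\ge c$, and so $M\ge c/(\delta\log(1/\delta))$. This proves Theorem 2.2(1). ∎

### 4.3. One-step bounds

We analyse the two upper-bound rules together. For the rule of Theorem 2.2(2), set $\kappa=0$ and regard no iteration as active. Put

$$Q=40,\qquad s_k^2=h_k\vee\kappa^2,\qquad T_{k,K}=\sum_{k\le i<K}h_i .$$

Let $\bar h_k=\kappa^2$ in active epochs and $\bar h_k=h_k$ otherwise. For small $\delta$ we have $\bar h_k\le s_k^2\le h_0$. Since $h_k/h_{k+1}=1+h_k/\Gamma$,

$$h_k\le h_K\,\mathrm e^{T_{k,K}/\Gamma},\qquad s_k^2\le s_K^2\,\mathrm e^{T_{k,K}/\Gamma}\qquad(k\le K).\tag{13}$$

From (2) and (4), for $q\in\{2,Q\}$,

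$$\mathbb E[\Delta_k\mid\mathcal F_k]=h_k(g_k+\pi_k),\qquad\mathbb E[\|\Delta_k\|^q\mid\mathcal F_k]\le Ch_k\bar h_k^{q-1}(1+X_k)^q.\tag{14}$$

Here $\pi_k=0$ for plain steps. In an active epoch $j$, write $\zeta_j=A\bar x_j-b$, so that $g_k=\kappa\chi+\zeta_j$. Then

$$(\pi_k)_i=\theta\nu_i\,\frac{\kappa\chi_i^2+(\zeta_j)_i\chi_i}{1+\chi_i^2},\qquad\|\pi_k\|\le\kappa+\|\zeta_j\|\le1+2R\|A\|.\tag{15}$$

We have $\|\zeta_j\|\le2\|\tilde b^{[j]}-b\|$, and $\tilde b^{[j]}-b$ is a mean of independent centred vectors with bounded $Q$-th moments. Therefore

$$\mathbb E\|\zeta_j\|^Q\le CK_j^{-Q/2}.\tag{16}$$

Let $Y$ be closed and convex, and let $D=\operatorname{dist}(y_k,Y)$. Bound the new distance by the distance to the old projection and expand $\|\cdot\|^Q$ to second order. By (14),

$$\begin{aligned}\mathbb E[\operatorname{dist}(y_{k+1},Y)^Q\mid\mathcal F_k]\le{}&D^Q-Qh_kD^{Q-1}\langle\nu_Y(y_k),g_k+\pi_k\rangle\\&+Ch_k\big(\bar h_kD^{Q-2}(1+X_k)^2+\bar h_k^{Q-1}(1+X_k)^Q\big).\end{aligned}\tag{17}$$

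Apply this to the $R_0$-neighbourhood of $Y^*$, and put $U_k=(d(y_k)-R_0)_+^Q$. Here $1+X_k\le C(1+D)$, and the inner product is at least $3\mu D$ by Lemma 3.1(2) and (15). Fix $h_0\le1$ small enough to absorb the terms $C\bar h_kD^Q$. Young's inequality gives

$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le(1-\mu h_k)U_k+Ch_k\bar h_k^{Q/2}.\tag{18}$$

We take $B\ge Q/\mu$. Then $\Gamma\ge B$ and (13) imply $s_{k+1}^Q\ge(1-\mu h_k/2)s_k^Q$. Since $U_0=0$, induction yields

$$\mathbb EU_k\le Cs_k^Q,\qquad\mathbb E\,d(y_k)^Q+\mathbb EX_k^Q\le C.\tag{19}$$

None of these constants depends on $B$.

### 4.4. Following a shrinking neighbourhood

**Lemma 4.2.** Let $s\in[0,1]$. Let $C_0\ge r_{k_1}\ge\dots\ge r_K>0$, $v_k\in(0,1]$ and $H_k>0$ be deterministic, with $r_k-r_{k+1}\le h_kv_k$. Let $G$ be the event that $d_s(y_{k_1})\le r_{k_1}$ and that, for all $k_1\le k<K$,

- $\bar h_k\le H_k$, and
- $\langle\nu_{Y_s}(y_k),g_k+\pi_k\rangle\ge3v_k$ whenever $d_s(y_k)>r_{k+1}$.

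Then, with $C$ depending also on $C_0$,

$$\mathbb P\big(G,\ d_s(y_K)\ge2r_K\big)\le C\sum_{k_1\le k<K}h_k\,H_k^{Q-1}\,v_k^{2-Q}\,r_{k+1}^{-Q}.$$

*Proof.* Put $W_k=\min\{1,(d_s(y_k)/r_k-1)_+^Q\}$, and suppose the two conditions hold at time $k$. If $d_s(y_k)\ge2r_k$, then $W_{k+1}\le W_k$.

Otherwise $X_k\le C$ by Lemma 3.1. With $D=(d_s(y_k)-r_{k+1})_+$, convexity gives

$$(D/r_{k+1})^Q-W_k\le Q(D/r_{k+1})^{Q-1}d_s(y_k)\,(r_{k+1}^{-1}-r_k^{-1})\le2Qh_kv_kD^{Q-1}r_{k+1}^{-Q}.$$

Combine this with (17) for the $r_{k+1}$-neighbourhood of $Y_s$:

$$r_{k+1}^Q\,\mathbb E[W_{k+1}-W_k\mid\mathcal F_k]\le h_k\big(-Qv_kD^{Q-1}+CH_kD^{Q-2}+CH_k^{Q-1}\big)\le Ch_kH_k^{Q-1}v_k^{2-Q}.$$

Multiply by $r_{k+1}^{-Q}$ and by the indicator that the conditions defining $G$ hold up to time $k$. These indicators are adapted and nonincreasing, and $W_{k_1}=0$ under the initial condition. Take expectations and sum. ∎

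Given $K$ and $s\in(0,1]$, put $\Lambda=s\vee\delta$ and define radii backwards in time by

$$\rho_K=s,\qquad\rho_k=\rho_{k+1}+\mu h_k\min(\rho_{k+1},\Lambda).$$

Each step increases either $\log\rho$ by at least $\mu h_k/2$, or $\rho/\Lambda$ by $\mu h_k$. Hence

$$\mu T_{k,K}\le2\log(\rho_k/s)+\rho_k/\Lambda.\tag{20}$$

**Lemma 4.3.** Suppose $\rho_{k_1}\le C_0$. Let $G$ be the event that $d(y_{k_1})\le\rho_{k_1}$ and that $\|\pi_k\|\le2s$ and $\bar h_k\le C_0s^{3/2}\rho_k^{1/2}$ for all $k_1\le k<K$. Then $\mathbb E[X_K^8\mathbf 1_G]\le Cs^8$, with $C$ depending also on $C_0$.

*Proof.* For $u\in[s,1]$, apply Lemma 4.2 with

$$r_k=u+\rho_k,\qquad v_k=\mu\min(\rho_{k+1},\Lambda)\ge\mu s,\qquad H_k=C_0s^{3/2}\rho_k^{1/2}.$$

Its drift condition holds on $G$ by Lemma 3.1(1). Using $r_k\le2r_{k+1}$ and $h_k\le(r_k-r_{k+1})/(\mu s)$, and comparing the sum with an integral, we get

$$\mathbb P(G,\ d_s(y_K)\ge4u)\le C\sum_kh_k\,(s/r_{k+1})^{(Q+1)/2}\le C(s/u)^{(Q-1)/2}.$$

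Integrating this tail bounds the contribution of $\{d_s(y_K)<4\}$ to $\mathbb E[d_s(y_K)^8\mathbf 1_G]$ by $Cs^8$. By Cauchy–Schwarz and (19), the rest is at most $Cs^{(Q-1)/4}\le Cs^8$. Finally, $X_K\le C(s+d_s(y_K))$. ∎

### 4.5. Proof of Theorem 2.2(2)

**Proposition 4.4.** If $B$ is large enough, both rules satisfy $\mathbb EX_K^8\le Cs_K^8$ for all $K$.

*Proof.* Take $s=s_K$. The function $t\log(\mathrm e/t)$ increases on $(0,1]$ and $\Lambda\ge\kappa\vee\delta$, so both choices of $\Gamma$ satisfy $\Gamma\Lambda\log(\mathrm e/\Lambda)\ge B$.

Let $k_1$ be the last index with $\rho_{k_1}\ge R_0+1$, or $0$ if there is none. Then $\rho_k\le R_0+2$ for $k\ge k_1$. Since $t/\log(\mathrm e+t)$ is increasing,

$$\frac{\rho_k}\Lambda\le\frac{(R_0+2)\log(\mathrm e+\rho_k/\Lambda)}{\Lambda\log(\mathrm e/\Lambda)}\le\frac{C\Gamma}B\log\frac{4\rho_k}s .$$

For large $B$, (20) gives $T_{k,K}/\Gamma\le\frac12\log(4\rho_k/s)$. By (13),

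$$\bar h_k\le s_k^2\le2s^{3/2}\rho_k^{1/2}\qquad(k_1\le k\le K).$$

If $k_1=0$, this forces $s\ge c$, and (19) proves the claim. Otherwise

$$\mathbb P(d(y_{k_1})>\rho_{k_1})\le\mathbb EU_{k_1}\le Cs^{3Q/4}.$$

For Algorithm 1, (15) and (16) also give

$$\mathbb P(\exists k:\|\pi_k\|>2s)\le\sum_j\mathbb P(\|\zeta_j\|>\kappa)\le C\Gamma^{-Q/2}\le Cs^{Q/2}.$$

So the event $G$ of Lemma 4.3 fails with probability at most $Cs^{20}$. By Cauchy–Schwarz and (19), its complement contributes at most $Cs^{10}$. ∎

For the coupled rule, $s_K^2=h_K\le\Gamma/K$. Thus $M_4\le C\Gamma$, which is Theorem 2.2(2). ∎

### 4.6. Proof of Theorem 2.3(2)

For Algorithm 1, Proposition 4.4 only reaches accuracy $\kappa$. To go further, we show that active epochs become rare. By (6) and (7), in epoch $j$,

$$\tfrac16\,2^{-j}\kappa^2\le\frac{\Gamma}{3K_j}\le h_k\le2^{-j}\kappa^2,\qquad\Gamma/3\le T_{K_j,K_{j+1}}\le\Gamma.\tag{21}$$

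For small $\delta$ we also have $4\delta\le\kappa\le\ell\le1/7$.

Let $\mathcal A_j$ be the event that epoch $j$ is active, and let $\mathcal E_j=\{\|\zeta_j\|\le2^{-19}\mu\delta\}$. By (16), $\mathbb P(\mathcal E_j^c)\le C2^{-20j}$. On $\mathcal E_j$, distances to $Y(\bar x_j)$ and to $Y^*$ differ by at most $\delta$, by Lemma 3.1(3).

The next lemma is where leaving the coupling pays off. It is proved in the appendix.

**Lemma 4.5 (An active epoch succeeds).** If $B$ is large enough and $\delta$ is then small enough, on $\mathcal A_j\cap\mathcal E_j\cap\{U_{K_j}\le1\}$ we have

$$\mathbb P\big(\operatorname{dist}(y_{K_{j+1}},Y(\bar x_j))>\ell/2\ \big|\ \mathcal F_{K_j}\big)\le2^{-10}.$$

Fix $B$ so that this lemma and Proposition 4.4 apply.

**Step 1: an inactive epoch stays close.** On $\mathcal E_j\cap\mathcal A_j^c$ we have $d(y_{K_j})\le2\ell$. Apply Lemma 4.2 on epoch $j$ with

$$s=0,\qquad v_k=\mu\delta,\qquad H_k=2^{-j}\kappa^2,\qquad r_k=\ell/4+\mu\delta\,T_{k,K_{j+1}}.$$

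Here $2\ell\le r_{K_j}\le1$ and every $r_k\ge\delta$, so the conditions hold by Lemma 3.1(1). The powers of $\delta$ in the resulting bound cancel:

$$\mathbb P\big(\mathcal E_j\cap\mathcal A_j^c,\ d(y_{K_{j+1}})\ge\ell/2\big)\le C\,\Gamma\,(2^{-j}\kappa^2)^{Q-1}\delta^{2-Q}\ell^{-Q}\le C2^{-39j}.$$

**Step 2: active epochs are rare.** Epoch $j+1$ is inactive if $\mathcal E_{j+1}$ holds and $d(y_{K_{j+1}})\le\ell/2+\delta$. Step 1 and Lemma 4.5 therefore give

$$\mathbb P(\mathcal A_{j+1})\le2^{-10}\,\mathbb P(\mathcal A_j)+\mathbb EU_{K_j}+C2^{-9j}.$$

Iterating (18) over epoch $j$ gives

$$\mathbb EU_{K_{j+1}}\le\mathrm e^{-\mu\Gamma/3}\,\mathbb EU_{K_j}+C\kappa^Q\big(\mathbb P(\mathcal A_j)+2^{-9j}\big).$$

For small $\delta$, the numbers $N_j=\mathbb P(\mathcal A_j)+2^{10}\,\mathbb EU_{K_j}$ thus satisfy $N_{j+1}\le2^{-9}N_j+C2^{-9j}$, with $N_0\le C$. Hence $\mathbb P(\mathcal A_j)\le C2^{-8j}$.

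**Step 3: the error at time $K$.** We show that $\mathbb EX_K^4\le Ch_K^2$. For $K<K_6$ this follows from Proposition 4.4 and (21). So let $K$ lie in epoch $j\ge6$, and form the radii $\rho_k$ with $s=\sqrt{h_K}$.

With $i=\lceil j/2\rceil$, we claim that $\rho_{K_i}\ge2\ell$. Otherwise (20) and (21) would give

$$\mu(j-i)\Gamma/3\le2\log(1/s)+2\ell/\delta\le j+\log(6/\kappa^2)+\mu\Gamma/3 .$$

This is false for small $\delta$, because $j-i-1\ge j/4$.

Let $j'\in[i,j]$ be the largest index with $\rho_{K_{j'}}\ge2\ell$, and put $k_1=K_{j'}$. By maximality, and since $s\le\Lambda\le\kappa\le\ell$,

$$\rho_{k_1}\le2\ell+\mu\Lambda\Gamma\le2\mu\Lambda\Gamma\le2B .$$

Then (13) and (20) give $h_k\le\mathrm e^2s^{3/2}\rho_k^{1/2}$ for $k_1\le k\le K$.

It follows that $G'=\mathcal E_{j'}\cap\mathcal A_{j'}^c\cap\dots\cap\mathcal A_j^c$ is contained in the event of Lemma 4.3. By Step 2, $G'$ fails with probability at most $C2^{-8j'}\le C2^{-4j}$. Use Lemma 4.3 on $G'$, and Cauchy–Schwarz with Proposition 4.4 on its complement:

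$$\mathbb EX_K^4\le Cs^4+C\kappa^42^{-2j}\le Ch_K^2 .$$

Since $h_K\le\Gamma/K$, we conclude that $M_4\le C\delta^{-2/3}$. ∎

## 5. Conclusion

Under Assumption 1.1, the factor $\gamma^{-2}$ in the AABK bound for the sparse objective can be lowered to $1/(\gamma\log(1/\gamma))$ within the coupling and to $\gamma^{-2/3}$ outside it. Neither order can be improved in the fourth moment, or in mean square by scheduled rules. In this setting the optimal sampling and weights do lie outside the coupling, and they cannot be a fixed pair.

Three questions remain. We have not optimized the dependence on $A$, and the constants in our upper bounds can grow exponentially with $n$. We prove no mean-square lower bound for unscheduled rules. Finally, we do not know whether the exponent $2/3$ can be reached at the per-iteration cost of AABK.

## Appendix. Proof of Lemma 4.5

All probabilities are conditional on $\mathcal F_{K_j}$, on the event in the lemma. Constants depend neither on $B$ nor on the number $\beta\in(0,1]$ chosen below. By (14), (15) and (18), throughout the epoch,

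$$\mathbb E\,d(y_k)^2\le C,\qquad\mathbb E\|\Delta_k\|^2\le Ch_k\kappa^2,\qquad\|\pi_k\|\le2\kappa .$$

Recall that $\kappa\Gamma=B\ge1$. By (21), the $h_k$ add up to at least $\Gamma/7$ over each half of the epoch.

**Step 1: the residual is at most of order $\kappa$ on average.** Convexity gives $d(y)\langle\nu_{Y^*}(y),g(y)\rangle\ge\Psi(y)$. Hence

$$\mathbb E\,d(y_{k+1})^2\le\mathbb E\,d(y_k)^2-2h_k\,\mathbb E\Psi(y_k)+Ch_k\kappa .$$

Summing over the first half of the epoch yields an index $k'$ in that half with $\mathbb E\Psi(y_{k'})\le C/\Gamma+C\kappa\le C\kappa$. From now on, sums run over $k'\le k<K_{j+1}$.

Since $g$ is Lipschitz,

$$\mathbb E\Psi(y_{k+1})\le\mathbb E\Psi(y_k)-\tfrac12h_k\,\mathbb E\|g_k\|^2+Ch_k\kappa^2 .$$

Summing and applying Cauchy–Schwarz, we obtain

$$\sum h_k\,\mathbb E\|g_k\|^2\le C\kappa^2\Gamma,\qquad\sum h_k\,\mathbb E\|g_k\|\le C\kappa\Gamma.\tag{22}$$

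**Step 2: noise keeps every row residual away from zero most of the time.** Call $k$ *idle* if $\min_i|\chi_i|\le\beta$. We claim that, if $2\kappa\le\beta$,

$$\sum h_k\,\mathbb P(k\text{ idle})\le C\beta\Gamma.\tag{23}$$

Choose $y^*\in Y^*$ with $\|y^*\|\le R_0$. Then $R^{-2}\le\|\hat x\|^2\le\langle\hat x,A^\top y^*\rangle\le R_0\|b\|$, so $\|b\|\ge c_2:=1/(R^2R_0)$. By (22), times with $\|g_k\|\ge c_2$ contribute at most $C\kappa^2\Gamma$ to (23). At all other times, $x_k\ne0$.

If $x_k$ has support $I\ne\emptyset$, then $\kappa\chi_i=F(y_k)$ for one of the at most $m3^n$ affine functions

$$F(y)=\sum_{l\in I}A_{il}\big((A^\top y)_l\pm\lambda\big)-\langle a_i,\bar x_j\rangle ,$$

where a sign is chosen for each $l$. Each such function satisfies $\partial F/\partial y_i=\sum_{l\in I}A_{il}^2\ge c$, $\|\nabla F\|\le C$ and $\mathbb E|F(y_k)|\le C$.

Fix one $F$ and suppose $\|g_k\|<c_2$. With conditional probability $p_ih_k/\kappa^2$, a nonzero step is taken and $i_1=i$. Given this and the rest of the batch, $\langle\nabla F,\Delta_k\rangle/\kappa^2$ is Gaussian with bounded mean and variance in $[c,C]$. Therefore

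$$\mathbb P\big(\kappa^2\le|F(y_{k+1})-F(y_k)|\le2\kappa^2\ \big|\ \mathcal F_k\big)\ge c\,h_k/\kappa^2 .$$

The function $\varphi(t)=(t^2+\beta^2\kappa^2)^{1/2}$ is convex and has $|\varphi'|\le1$. It also has $\varphi''\ge c/(\beta\kappa)$ on $[-2\beta\kappa,2\beta\kappa]$. Its Taylor remainder is thus always nonnegative, and is at least $c\kappa^3/\beta$ for such a jump from $[-\beta\kappa,\beta\kappa]$. Using $\|g_k+\pi_k\|\le\frac32\|g_k\|$, we get

$$\mathbb E\varphi(F(y_{k+1}))-\mathbb E\varphi(F(y_k))\ge-Ch_k\,\mathbb E\|g_k\|+\frac{c\kappa}\beta\,h_k\,\mathbb P\big(|F(y_k)|\le\beta\kappa,\ \|g_k\|<c_2\big).$$

The left sides sum to at most $C\le C\kappa\Gamma$. Apply (22) and add over the functions $F$ to obtain (23).

**Step 3: times that are not idle make progress.** Let $D_k=\operatorname{dist}(y_k,Y(\bar x_j))$. Monotonicity gives $\langle\nu,Ax_k-A\bar x_j\rangle\ge0$. Together with (15), this implies

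$$\langle\nu,g_k+\pi_k\rangle\ge\theta\kappa\sum_i\nu_i^2\frac{\chi_i^2}{1+\chi_i^2}-2\|\zeta_j\| .$$

If $k$ is not idle and $D_k>0$, the sum over $i$ is at least $\beta^2/2$.

Put $\ell_1=2^{-14}\ell$ and $\Phi_k=(D_k^2+\ell_1^2)^{1/2}$. We have $D_{k+1}^2\le D_k^2-2D_k\langle\nu,\Delta_k\rangle+\|\Delta_k\|^2$, so concavity of the square root gives

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-\tfrac14\theta\beta^2\kappa h_k\,\mathbf 1\{k\text{ not idle},\ D_k>\ell_1\}+\xi_k,\tag{24}$$

where $\xi_k=2h_k\|\zeta_j\|+\mathbb E[\|\Delta_k\|^2\mid\mathcal F_k]/(2\ell_1)\ge0$. By the definition of $\mathcal E_j$ and the identity $\kappa^3=\delta^2$, for large $B$,

$$\sum\mathbb E\,\xi_k\le\frac{\ell_1}2+\frac{C\kappa^2\Gamma}{\ell_1}\le\Big(\frac12+\frac CB\Big)\ell_1\le\ell_1 .$$

**Step 4: reaching the target and staying near it.** Let $k^\star$ be the first $k\in[k',K_{j+1})$ with $D_k\le\ell_1$, and let $k^\star=\infty$ if there is none. Summing (24) and using $\mathbb E\Phi_{k'}\le C$ gives

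$$\sum h_k\,\mathbb P(k\text{ not idle},\ D_k>\ell_1)\le\frac C{\beta^2\kappa}=\frac{C\Gamma}{\beta^2B}.$$

Combined with (23) and $\sum h_k\ge\Gamma/7$, this yields

$$\mathbb P(k^\star=\infty)\le C\beta+\frac C{\beta^2B}.$$

Choose first $\beta$ small, then $B$ large, so that this is at most $2^{-11}$. Then take $\delta$ small enough that $2\kappa\le\beta$.

Summing (24) from the stopping time $k^\star$ onwards gives

$$\mathbb E\big[\Phi_{K_{j+1}}\mathbf 1\{k^\star<\infty\}\big]\le\sqrt2\,\ell_1+\ell_1\le3\ell_1 .$$

By Markov's inequality, $\mathbb P(D_{K_{j+1}}>\ell/2,\ k^\star<\infty)\le6\cdot2^{-14}<2^{-11}$. Adding the two probabilities proves the lemma. ∎
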